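# Sharp estimation in sup norm with random design and arbitrary outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression on $[0,1]$ with a random design whose density is unknown, Hölder and bounded away from zero. The regression function lies in a Hölder ball of known radius and smoothness $s>0$. Gaïffas found the exact, spatially dependent size of the minimax sup norm error in this model. We extend his theorem to samples in which an adversary, having seen the data, replaces $m=o(n)$ observations. His bound can be kept, constant included, if and only if $m=o\big(n^{s/(2s+1)}(\log n)^{(s+1)/(2s+1)}\big)$. For every $m=o(n)$, the exact normalisation is the value of an optimal recovery problem with mixed $L^2$ and $L^1$ errors. When $m$ is unknown, a pairwise inequality decides which normalisations can be attained simultaneously. The upper bounds hold for losses of polynomial growth, and the matching lower bounds for those that are convex.

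## 1. Introduction

An estimator judged in sup norm is only as good as the worst part of its sample. A few wrong records placed close together can spoil it, and they do most harm where data are scarce. The classical estimators attaining exact constants in this norm are linear in the responses, so one wrong record can move them arbitrarily far. This paper determines, constant included, how well a curve can be recovered when some records are arbitrary.

The clean sample $Z=((X_i,Y_i))_{i\le n}$ satisfies
$$Y_i=f(X_i)+\xi_i. \tag{1.1}$$
The $X_i$ are i.i.d. with unknown density $\mu$ on $[0,1]$, and the $\xi_i$ are i.i.d. $N(0,\sigma^2)$ and independent of them. Put $r_{n,\mu}(x)=(\log n/(n\mu(x)))^{s/(2s+1)}$. Under the assumptions recalled in section 2, Gaïffas (2007, Theorem 1) constructed an estimator, free of $\mu$, such that
$$\limsup_n\,\sup_{f\in\Sigma}\mathbb E\, w\Big(\sup_{x\in[0,1]}\frac{|\hat f_n(x;Z)-f(x)|}{r_{n,\mu}(x)}\Big)\le w(P). \tag{1.2}$$
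Here
$$P=\sigma^{2s/(2s+1)}L^{1/(2s+1)}\varphi_s(0)\Big(\frac2{2s+1}\Big)^{s/(2s+1)},$$
and $\varphi_s(0)$ is the largest value at $0$ of a function on $\mathbb R$ whose Hölder constant and $L^2$ norm are at most $1$. He also showed that this bound cannot be improved on any interval of length $n^{-o(1)}$.

We give the statistician, in place of $Z$, an arbitrary $Z'\in([0,1]\times\mathbb R)^n$ with $d(Z,Z')\le m$, where $d$ counts the indices at which two samples differ. Both covariates and responses may be altered, and $Z'$ may depend on $f$, on $Z$ and on the estimator. The normalisation now depends on $m$ as well as on $x$. Inequality (1.2) is the case $m=0$ of theorem 1 below.

## 2. Results

Let $k$ be the largest integer smaller than $s$. For an interval $J$, let $\Sigma(s,L;J)$ consist of the functions on $J$ with $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^{s-k}$. Each extends to a member of $\Sigma(s,L;\mathbb R)$. We work on $\Sigma=\{f\in\Sigma(s,L;[0,1]):\|f\|_\infty\le Q\}$. The numbers $s,L,\sigma>0$ are known, and $Q$ is not.

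**Assumption D.** For some $\nu\in(0,1]$ and $\varrho,q>0$, we have $\mu\in\Sigma(\nu,\varrho;[0,1])$ and $\mu\ge q$.

A *loss function* $w$ is continuous, nonnegative, nondecreasing and of at most polynomial growth. Intervals $I_n\subset[0,1]$ are *long* if $n^\varepsilon|I_n|\to\infty$ for every $\varepsilon>0$. We fix any sequence of positive integers $M_n=o(n)$ as a ceiling on the number of outliers.

Let $\gamma$ be the standard normal law, and $J\ni0$ a closed interval of positive length. Norms of functions on $J\times\mathbb R$ refer to the measure $dt\,\gamma(dy)$. We say that $g:J\to\mathbb R$ is *$(a,b)$-hidden* if
$$g(t)\,y=v(t,y)+u(t,y)\quad\text{with}\quad\|v\|_2\le a,\quad\|u\|_1\le b.$$
For $a,b\ge0$, define
$$\Omega_J(a,b)=\sup\{g(0):g\in\Sigma(s,L;J)\text{ is }(a,b)\text{-hidden}\},\qquad\Omega=\Omega_{\mathbb R}. \tag{2.1}$$
The local levels of noise and of corruption are
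$$a_n(x)=\sigma\Big(\frac{2\log n}{(2s+1)n\mu(x)}\Big)^{1/2},\qquad b_n(x,m)=\frac{2\sigma m}{n\mu(x)}.$$
For real $m\ge0$, set
$$\omega_n^{\rm in}(x,m)=\Omega\big(a_n(x),b_n(x,m)\big),\quad\omega_n^{\rm bd}(x,m)=\Omega_{[-x,1-x]}\big(0,b_n(x,m)\big),\quad\omega_n=\omega_n^{\rm in}\vee\omega_n^{\rm bd}. \tag{2.2}$$
The second term matters only near $0$ and $1$. By rescaling, $\omega_n(x,0)=P\,r_{n,\mu}(x)$.

A *normalisation* is a positive Borel function $\rho_n(x,m)$, where $m$ runs over a nonempty set $\mathcal M_n\subset\{0,\dots,M_n\}$. The error of an estimator on $I\subset[0,1]$ is
$$\mathcal E_n(I)=\max_{m\in\mathcal M_n}\ \sup_{Z':\,d(Z,Z')\le m}\ \sup_{x\in I}\frac{|\hat f_n(x;Z')-f(x)|}{\rho_n(x,m)}. \tag{2.3}$$
Estimators are Borel functions of $(x,Z')$, so this is a universally measurable function of $Z$.

**Theorem 1 (Upper bound).** *Let assumption D hold, and suppose that*
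$$\rho_n(x,m)+\rho_n(x,m')\ge2\,\omega_n\Big(x,\frac{m+m'}2\Big)\qquad\text{for all }x\in[0,1],\ m,m'\in\mathcal M_n. \tag{2.4}$$
*Then, for every $s,L>0$ and every loss function, the estimator of section 4 satisfies*
$$\limsup_n\,\sup_{f\in\Sigma}\mathbb E\,w\big(\mathcal E_n([0,1])\big)\le w(1). \tag{2.5}$$
*It does not depend on $Q$, and it depends on $\mu$ only through $\rho_n$.*

Condition (2.4) cannot be relaxed.

**Theorem 2 (Lower bound).** *Let assumption D hold, let $m_n,m_n'\in\mathcal M_n$, and put $\bar m_n=(m_n+m'_n)/2$. Suppose that one of the following holds:*

*(a) the $I_n$ are long, and $\rho_n(x,m_n)+\rho_n(x,m_n')\le2\omega_n(x,\bar m_n)$ for all $x\in I_n$;*

*(b) $I_n=\{x_n\}$, $\bar m_n\to\infty$, and $\rho_n(x_n,m_n)+\rho_n(x_n,m_n')\le2\omega^{\rm bd}_n(x_n,\bar m_n)$.*

*Then, for every convex loss function and every $\varepsilon>0$,*
$$\liminf_n\,\inf_{\hat f_n}\sup_{f\in\Sigma}\mathbb E\,w(\mathcal E_n(I_n))\ge w(1),\qquad\liminf_n\,\inf_{\hat f_n}\sup_{f\in\Sigma}\mathbb P\{\mathcal E_n(I_n)>1-\varepsilon\}\ge\tfrac12.$$
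*This remains true when $\mu$ is known and only responses may be altered.*

The first consequence concerns a known bound on the number of outliers. Let
$$m_n^*=n^{s/(2s+1)}(\log n)^{(s+1)/(2s+1)}.$$

**Corollary 1.** *Let assumption D hold, $\mathcal M_n=\{m_n\}$ and $\rho_n=\omega_n$. An estimator free of $\mu$ satisfies (2.5), and for convex $w$ the minimax risk on long intervals tends to $w(1)$. Moreover, (1.2) can be achieved for all loss functions, with a supremum over $d(Z,Z')\le m_n$ inside $w$, if and only if $m_n=o(m_n^*)$.*

The second concerns an unknown number. Let $\bar\omega_n(x,\cdot)$ be the least concave majorant of $\omega_n(x,\cdot)$ on $[0,M_n]$, and put
$$\rho_n^\circ(x,m)=2\,\bar\omega_n(x,m/2)-P\,r_{n,\mu}(x).$$

**Corollary 2.** *Under assumption D, a single estimator, free of $\mu$, satisfies (2.5) with $\mathcal M_n=\{0,\dots,M_n\}$ and $\rho_n=\rho_n^\circ$. If $m_n=o(m_n^*)$, then $\rho_n^\circ(x,m_n)\sim Pr_{n,\mu}(x)$ uniformly in $x$.*

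*Conversely, let $\hat f_n$ satisfy (1.2) for all loss functions. Let $1\le m_n\le M_n$ and $\varepsilon>0$, and let the $I_n$ be long intervals in a fixed compact subset of $(0,1)$. Then*
$$\liminf_n\,\sup_{f\in\Sigma}\mathbb P\Big\{\sup_{d(Z,Z')\le m_n}\,\sup_{x\in I_n}\frac{|\hat f_n(x;Z')-f(x)|}{\rho^\circ_n(x,m_n)}>1-\varepsilon\Big\}\ge\tfrac12 .$$

The answer changes if the adversary must act before the sample is drawn. Let $\Pi_{f,\mu}$ be the law of one observation in (1.1).

**Theorem 3 (Contamination of the law).** *Let assumption D hold and $m_n\le M_n$ be known. Suppose that the observations are i.i.d. with a law $\Pi$ within total variation distance $m_n/n$ of $\Pi_{f,\mu}$. With $a=a_n(x)$ and $b=b_n(x,m_n)$, put*
$$\omega_n^{\rm tv}(x)=\max\big\{\Omega(a,0),\ \Omega(a/2,b/2),\ \Omega_{[-x,1-x]}(0,b)\big\}. \tag{2.6}$$
*Then, for long intervals $I_n$ and every convex loss function,*
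$$\lim_n\,\inf_{\hat f_n}\,\sup_{f\in\Sigma,\,\Pi}\mathbb E\,w\Big(\sup_{x\in I_n}\frac{|\hat f_n(x)-f(x)|}{\omega_n^{\rm tv}(x)}\Big)=w(1).$$
*The upper bound does not need convexity, and is attained by an estimator free of $\mu$.*

## 3. Discussion

**Literature.** The exact sup norm constant for clean data is due to Korostelev (1993) for $s\le1$. Donoho (1994) obtained it for all $s$ and linked it to optimal recovery. Bertin (2004) treated random design for $s\le1$. The spatially dependent normalisation, and optimality on long intervals, come from Gaïffas (2007).

Work on corrupted nonparametric regression has concerned rates. See Chen, Gao and Ren (2016) and Du et al. (2018) for Huber's model. Closest to our setting, Zhao and Wan (2024) obtain sup norm rates for Lipschitz functions when an adversary alters responses. Chichignoud and Lederer (2014) and Li and Neykov (2026) study robustness to the noise distribution. To our knowledge, no exact sup norm constant over Hölder balls was available under adversarial corruption.

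Several of our tools are borrowed.

- The balance between the $L^2$ and $L^\infty$ norms of an influence function belongs to parametric robustness (Huber 1968, Krasker 1980, Rieder 1994).
- The two-point total variation argument behind theorem 2(b) is classical; see Donoho and Liu (1988).
- The discretised pilot is Le Cam's device.
- Combining estimators built for pairs of hypotheses follows Cai and Low (2004) and Juditsky and Nemirovski (2020).

**Optimal recovery.** An *influence function on $J$* is a bounded Borel function $\tau(t,y)$, odd in $y$, which vanishes for $t$ outside a bounded subset of $J$. We write $\|\tau\|_\infty$ for the supremum of $|\tau|$. Its kernel and bias are
$$K_\tau(t)=\int\tau(t,y)\,y\,\gamma(dy),\qquad B(\tau)=\sup_{g\in\Sigma(s,L;\mathbb R)}\Big|g(0)-\int K_\tau g\Big|.$$
The next lemma is proved at the end of section 5.

**Lemma 1.** *The supremum (2.1) is finite and attained. The function $\Omega_J$ is continuous, concave and nondecreasing on $[0,\infty)^2$. It does not increase when $J$ is enlarged, and $\Omega_{J\cap[-R,R]}\to\Omega_J$ as $R\to\infty$. For $h>0$ and $\lambda\ge1$,*
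$$\Omega_{hJ}(h^{s+1/2}a,h^{s+1}b)=h^s\,\Omega_J(a,b),\qquad\Omega_J(\lambda a,\lambda b)\le\lambda\,\Omega_J(a,b). \tag{3.1}$$
*Finally, with the infimum taken over influence functions on $J$,*
$$\Omega_J(a,b)=\inf_\tau\big\{B(\tau)+a\|\tau\|_2+b\|\tau\|_\infty\big\}. \tag{3.2}$$

We record three consequences, valid uniformly in $x$ and $m\le M_n$. First,
$$\omega^{\rm bd}_n(x,m)\asymp(m/n)^{s/(s+1)}. \tag{3.3}$$
Second, $\omega_n^{\rm bd}\le(1+o(1))\omega_n^{\rm in}$ for $x$ in a compact subset of $(0,1)$, so that $\bar\omega_n\sim\omega_n\sim\omega_n^{\rm in}$ there. Third,
$$\frac{\omega_n^{\rm in}(x,m)}{P\,r_{n,\mu}(x)}=\frac{\Omega(1,\beta)}{\Omega(1,0)},\qquad\beta=\frac{b_n(x,m)}{a_n(x)^{(2s+2)/(2s+1)}}\asymp\frac m{m_n^*}. \tag{3.4}$$
Being concave, nondecreasing and unbounded in each variable, $\Omega$ is strictly increasing in each.

For $s\le1$ the problem is explicit. Every $g$ in the ball with $g(0)=\rho$ satisfies $|g(t)|\ge(\rho-L|t|^s)_+$. The best split takes for $v$ the function $g(t)y$ clipped at some level $c'$, since this minimises $v^2+2c'|u|$ pointwise. Hence $\Omega(a,b)=\rho$ when, for some $c\in[0,\infty]$ and with $\xi\sim\gamma$,
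$$a^2=\frac{\rho^{2+1/s}}{L^{1/s}}\int_{-1}^1\mathbb E\min\{(1-|t|^s)^2\xi^2,c^2\}\,dt,\qquad b=\frac{\rho^{1+1/s}}{L^{1/s}}\int_{-1}^1\mathbb E\big((1-|t|^s)|\xi|-c\big)_+dt.$$
The value $c=\infty$ gives Korostelev's constant. The value $c=0$ gives, for $m_n^*\ll m\ll n$ and fixed $x\in(0,1)$,
$$\omega_n(x,m)\sim L^{1/(s+1)}\Big(\sqrt{\frac\pi2}\,\frac{s+1}s\,\frac{\sigma m}{n\mu(x)}\Big)^{s/(s+1)}.$$

**About theorem 1.** Informally, $g(t)y$ is the score of a perturbation $g$ of the curve. The part $v$ can be imitated by the noise in the worst of about $n^{1/(2s+1)}$ windows. The adversary then goes to that window and supplies the part $u$.

Ignorance of $m$ has a price. Away from the boundary, $\rho_n^\circ/\omega_n\to2^{1/(s+1)}$ when $m\gg m_n^*$. There is already a price when $m\asymp m_n^*$, because
$$2\,\Omega(a,b/2)-\Omega(a,0)>\Omega(a,b)\qquad(a,b>0).$$
To prove this, take an extremal $g$ for $(a,0)$ and clip $g(t)y$ at level $c$. The remainder has $L^1$ norm $\beta>0$, with $c\beta\to0$ as $c\to\infty$, and $\|v\|_2^2\le a^2-2c\beta$. Apply (3.1) with $h=(1-2c\beta/a^2)^{-1/(2s+1)}$ to get $\Omega(a,h^{s+1}\beta)\ge h^s\Omega(a,0)$. So the concave function $\Omega(a,\cdot)$ has infinite slope at $0$, and is not affine on $[0,b]$.

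**About theorems 2 and 3.** The adversary has one budget for all windows, so the Bayes risk does not factor over windows. We use a coupling which changes a single window, chosen after the data are seen. It bounds the sum of two errors from below, and this is where convexity of $w$ enters. We do not claim the lower bound $w(1)$ for nonconvex losses.

When $m_n\asymp m_n^*$, strict monotonicity of $\Omega$ shows that $\omega_n^{\rm tv}$ is smaller than $\omega_n$ by a constant factor, away from the boundary. Seeing the sample therefore helps the adversary at first order.

**Adaptation to the smoothness.** As in Gaïffas (2007), the estimator uses $s$, $L$ and $\sigma$. Its influence functions are selected by a compactness argument, and we make no claim about its performance at moderate sample sizes.

## 4. Construction of an estimator

After dividing the responses, $L$ and $Q$ by $\sigma$, we take $\sigma=1$ in the rest of the paper. The estimator is computed from the received sample $Z'=((X_i',Y_i'))$. It has an integer parameter $N$, chosen in step 4 of section 5, and we put $\eta=N^{-\min(s,1)/2}$. We describe it for $x\le1/2$. For $x>1/2$ we use the mirror image.

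**Dictionaries.** By lemma 1 and compactness, for each $J$ there is a finite set $\mathcal D_J$ of influence functions on $J$, all with finite bias, such that
$$\min_{\tau\in\mathcal D_J}\{B(\tau)+a\|\tau\|_2+b\|\tau\|_\infty\}\le\Omega_J(a,b)+\eta\qquad\text{for }(a,b)\in[0,N]^2. \tag{4.1}$$
Choose $R$ so that the members of $\mathcal D_{\mathbb R}$ vanish for $|t|>R$.

**Bandwidths and knots.** Let $h_0=(\log n/n)^{1/(2s+1)}$, so that $m_n^*=nh_0^{s+1}$. For $D\le2M_n$, let $h(D)$ be the smallest $h\in\{h_0,2h_0,4h_0,\dots\}$ with $nh^{s+1}\ge D$. These bandwidths tend to $0$ uniformly.

Given $h$, the *knot* $\bar x$ of $x$ is the smallest multiple of $h/N$ that is at least $x$. If $\bar x\ge Rh$, it is an *interior* knot, with dictionary $\mathcal D_{\mathbb R}$. Otherwise it is a *boundary* knot, with dictionary $\mathcal D_{[-\bar x/h,\infty)}$. For fixed $N$, only finitely many influence functions occur.

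**The design density.** Let $\hat\mu$ be the maximum of $1/n$ and the histogram of the $X_i'$ with $\lceil(n/(M_n+\sqrt n))^{1/2}\rceil$ equal bins. Let $\hat b(x,m)$ be $b_n(x,m)$ with $\hat\mu$ in place of $\mu$. Define $\hat a$ from $a_n(x)$ in the same way if $\bar x$ is interior, and put $\hat a=0$ otherwise.

For the normalisations $\omega_n$ and $\rho_n^\circ$, let $\hat\rho_m$ be $\rho_n(x,m)$ with $\hat\mu(x)$ in place of $\mu(x)$. For any other normalisation, let $\hat\rho_m=\rho_n(x,m)$.

**The pilot.** Put $U_l=[\bar x+2lh,\bar x+(2l+1)h]$ for $0\le l\le k$. Among the polynomials
$$p(z)=h^s\sum_{j=0}^kc_j\Big(\frac{z-\bar x}h\Big)^j,\qquad c\in\mathbb Z^{k+1},$$
let $\hat p$ be the first, in a fixed enumeration, that minimises
$$\max_{0\le l\le k}\Big|\sum_{i:\,X_i'\in U_l}\operatorname{sgn}\big(Y_i'-p(X_i')\big)\Big|. \tag{4.2}$$

**Local estimates.** For $\tau$ in the dictionary of $\bar x$, define an estimate and a radius by
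$$\hat f_{h,\tau}(x)=\hat p(x)+\frac1{nh\hat\mu(x)}\sum_{i=1}^n\tau\Big(\frac{X_i'-\bar x}h,\,Y_i'-\hat p(X_i')\Big),$$
$$e_{h,\tau}(a,b)=(B(\tau)+\eta)h^s+a\|\tau\|_2h^{-1/2}+b\|\tau\|_\infty h^{-1}.$$

**Aggregation.** For $m,m'\in\mathcal M_n$, take $h=h(m+m')$ and write $e_m=e_{h,\tau}(\hat a,\hat b(x,m))$. Choose $\tau$ in the dictionary to minimise $e_m+e_{m'}$, and set
$$\hat f_{m,m'}(x)=\hat f_{h,\tau}(x)+\frac{\hat\rho_me_{m'}-\hat\rho_{m'}e_m}{\hat\rho_m+\hat\rho_{m'}}. \tag{4.3}$$
The estimator $\hat f_n(x)$ is the projection of $\min_m\max_{m'}\hat f_{m,m'}(x)$ onto $[-n,n]$.

## 5. Proof of theorem 1

Fix $A>0$. Constants $C,c$ may depend on $A,s,L,Q,\nu,\varrho,q$, but not on $N$. Constants $C_N,c_N$ may also depend on $N$. We take $N$ large and fixed, and then $n$ large. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $f$, $\mu$, the bandwidth and the knot.

**Step 1: the preliminary estimators.** Changing $2M_n+\sqrt n$ observations changes the histogram by $o(1)$. By Hoeffding's inequality and assumption D, with probability at least $1-n^{-A}$,
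$$\sup_{d(Z,Z')\le2M_n+\sqrt n}\|\hat\mu/\mu-1\|_\infty=o(1). \tag{5.1}$$
On this event, $\hat\rho_m/\rho_n(x,m)\to1$ uniformly, by (3.1). For $\rho_n^\circ$ we also use $\rho_n^\circ(x,m)\ge\bar\omega_n(x,m/2)\ge Pr_{n,\mu}(x)$.

The following lemma is proved below.

**Lemma 2.** *For each bandwidth and knot there is a nonrandom set $\mathcal P$ of at most $C$ polynomials $p$ of degree at most $k$, all satisfying*
$$|(f-p)^{(j)}(\bar x)|\le Ch^{s-j},\qquad0\le j\le k,$$
*with the following property. With probability at least $1-n^{-A}$, we have $\hat p\in\mathcal P$ for all bandwidths, all knots and all $Z'$ with $d(Z,Z')\le2nh^{s+1}$.*

For $p\in\mathcal P$, put $\Delta=f-p$. Taylor's formula gives $|\Delta|\le C_Nh^s$ on the window used by the dictionary. Since $|x-\bar x|\le h/N$, it also gives
$$|\Delta(x)-\Delta(\bar x)|\le C\eta^2h^s\le\eta h^s/4. \tag{5.2}$$

**Step 2: the error of the local estimates.** Fix $h$, $\bar x$, $\tau$ and $p\in\mathcal P$, and let
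$$T(Z)=\sum_i\tau\Big(\frac{X_i-\bar x}h,\,Y_i-p(X_i)\Big),\qquad W=\frac{T(Z)-\mathbb ET(Z)}{nh\mu(\bar x)}.$$
As $\tau$ is bounded and odd in $y$, expanding the Gaussian density gives
$$\int\tau(t,y+\delta)\gamma(dy)=\delta K_\tau(t)+O(\delta^2),\qquad\int\tau(t,y+\delta)^2\gamma(dy)=\int\tau(t,y)^2\gamma(dy)+O(|\delta|).$$
The function $t\mapsto h^{-s}\Delta(\bar x+th)$ extends to a member of $\Sigma(s,L;\mathbb R)$. Using the continuity of $\mu$, we get
$$\Big|\frac{\mathbb ET(Z)}{nh\mu(\bar x)}-\Delta(\bar x)\Big|\le(B(\tau)+o(1))h^s,\qquad\operatorname{Var}T(Z)\le nh\mu(\bar x)\big(\|\tau\|_2^2+o(1)\big). \tag{5.3}$$
Since $nh/\log n\to\infty$, Bernstein's inequality yields, for each fixed $\lambda\ge0$,
$$\mathbb P\Big\{|W|>\sqrt{\frac{\log n}{nh}}\Big(\frac{\lambda\|\tau\|_2}{\sqrt{\mu(\bar x)}}+\frac\eta2\Big)\Big\}\le2n^{-\lambda^2/2-c_N}. \tag{5.4}$$
Note that $\sqrt{\log n/(nh)}\le h_0^s\le h^s$.

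There are $O(1/h_0)$ choices of $(h,\bar x,\tau,p)$, and $O(\log n)$ of them have a boundary knot. Apply (5.4) with $\lambda^2=2/(2s+1)$ at interior knots and with $\lambda=0$ at boundary knots. With probability tending to one, for all these choices,
$$|W|\le a_n(\bar x)\|\tau\|_2h^{-1/2}\,\mathbf 1\{\bar x\text{ interior}\}+\eta h^s/2. \tag{5.5}$$
Taking $\lambda$ large instead shows that all the $|W|$ are at most $C_Nh_0^s$, with probability at least $1-n^{-A}$. Let $\mathcal A_n$ be the intersection of this last event with the events in (5.1) and lemma 2. Put $V_n=0$ if (5.5) holds for all choices, and $V_n=C_N$ otherwise.

Suppose that $\mathcal A_n$ holds and that $d(Z,Z')\le m\le\min(M_n,nh^{s+1})$. With $p=\hat p$,
$$\hat f_{h,\tau}(x)-f(x)=\frac{T(Z')-T(Z)}{nh\hat\mu(x)}+\Big(\frac{T(Z)}{nh\hat\mu(x)}-\Delta(\bar x)\Big)+\big(\Delta(\bar x)-\Delta(x)\big).$$
The first term is at most $\hat b(x,m)\|\tau\|_\infty/h$ in absolute value. In the second, $T(Z)/(nh)=O(h^s)$, so replacing $\hat\mu(x)$ by $\mu(\bar x)$ costs $o(h^s)$. By (5.2), (5.3) and (5.5),
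$$|\hat f_{h,\tau}(x)-f(x)|\le e_{h,\tau}\big(\hat a,\hat b(x,m)\big)+V_nh_0^s. \tag{5.6}$$
This holds for all $\tau$ and $Z'$ at once. It therefore does not matter that the adversary influences the choice of $\tau$ and $\hat p$.

**Step 3: the size of the radii.** Let $h=h(m+m')$ and $\bar m=(m+m')/2$. On $\mathcal A_n$, the numbers $\hat ah^{-s-1/2}$ and $\hat b(x,\bar m)h^{-s-1}$ are at most $C\le N$. By (4.1) and (3.1), the selected $\tau$ satisfies
$$\frac{e_m+e_{m'}}2\le2\eta h^s+\begin{cases}\Omega(\hat a,\hat b(x,\bar m))&\text{at an interior knot,}\\ \Omega_{[-\bar x,\infty)}(0,\hat b(x,\bar m))&\text{at a boundary knot.}\end{cases}$$
Since $[-x,1-x]\subset[-\bar x,\infty)$, the last term is at most $(1+o(1))\omega_n(x,\bar m)$ in both cases. Also $\omega_n(x,\bar m)\ge ch^s$, because either $h=h_0$ or $m+m'>n(h/2)^{s+1}$. Condition (2.4) now gives
$$\frac{e_m+e_{m'}}{\hat\rho_m+\hat\rho_{m'}}\le1+C\eta. \tag{5.7}$$

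**Step 4: conclusion of the proof.** Suppose that $\mathcal A_n$ holds and $d(Z,Z')\le m\in\mathcal M_n$. For every $m'$, (4.3) and (5.6) give
$$\hat f_{m,m'}(x)-f(x)\le\hat\rho_m\frac{e_m+e_{m'}}{\hat\rho_m+\hat\rho_{m'}}+V_nh_0^s,$$
and the same bound for $f(x)-\hat f_{m',m}(x)$. Before projection, the estimator lies between $\min_{m'}\hat f_{m',m}(x)$ and $\max_{m'}\hat f_{m,m'}(x)$. Projection does not increase the error when $n\ge Q$.

Taking $m'=m$ in (2.4) shows that $\rho_n\ge ch_0^s$. Hence, by (5.7), $\mathcal E_n([0,1])\le1+C\eta+CV_n$ on $\mathcal A_n$. Everywhere, $\mathcal E_n([0,1])\le Cn^2$. For an integer $\kappa\ge1$, the choice $A=2\kappa+1$ gives
$$\limsup_n\,\sup\,\mathbb E\big(\mathcal E_n([0,1])-1\big)_+^\kappa\le(C\eta)^\kappa. \tag{5.8}$$
The supremum is over $f\in\Sigma$, over $\mu$ satisfying assumption D with the given constants, and over normalisations satisfying (2.4).

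It is enough to consider countably many values of $(\nu,\varrho,q,Q,\kappa)$. A diagonal argument gives one sequence $N=N_n\to\infty$ along which the supremum in (5.8) tends to $0$ for each of them. This fixes the estimator. For $\kappa$ large and any $\varepsilon>0$, we have $w(t)\le w(1+\varepsilon)+C_\varepsilon(t-1)_+^\kappa$, and (2.5) follows. ∎

**Proof of lemma 1.** Concavity, the monotonicity properties and (3.1) follow from the definition. Let $U$ be an interval of length $1$ and $g\in\Sigma(s,L;U)$. Taylor's formula and the equivalence of norms on polynomials give
$$\max_{j\le k}\sup_U|g^{(j)}|\le C\Big(L+\int_U|g|\Big). \tag{5.9}$$
If $g$ is $(a,b)$-hidden, then $\int_U|g|\le\sqrt{\pi/2}\,(a+b)$. Thus $\Omega_J$ is finite, after rescaling if $|J|<1$.

Let $J_R=J\cap[-R,R]$. Take $g_R$ within $1/R$ of the supremum $\Omega_{J_R}(a,b+1/R)$, with its split $v_R+u_R$. By (5.9), along a subsequence $g_R$ converges locally uniformly to some $g\in\Sigma(s,L;J)$, and $v_R$ converges weakly in $L^2$ to some $v$ with $\|v\|_2\le a$. On each bounded strip, $u_R$ then converges weakly in $L^2$ to $u=g(t)y-v$, so $\|u\|_1\le b$. Hence (2.1) is attained, and
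$$\Omega_{J_R}(a,b+1/R)\downarrow\Omega_J(a,b). \tag{5.10}$$

If $g$ is $(a,b)$-hidden, then $\int K_\tau g=\langle\tau,v+u\rangle$. This proves "$\le$" in (3.2). By (5.10), it suffices to prove "$\ge$" for bounded $J$ and $b>0$. For $z\in L^1(J\times\mathbb R)$, put
$$F(z)=\sup\{g(0):g\in\Sigma(s,L;J),\ g(t)y=v+u+z,\ \|v\|_2\le a,\ \|u\|_1\le b\}.$$
This function is concave, and it lies between $0$ and $\Omega_J(a,2b)$ on the ball $\|z\|_1\le b$. By the Hahn–Banach theorem there is $\tau\in L^\infty$ with $F(z)\le F(0)+\langle\tau,z\rangle$ for all $z$. Taking $z=g(t)y-v-u$ gives
$$g(0)-\int K_\tau g+\langle\tau,v\rangle+\langle\tau,u\rangle\le\Omega_J(a,b).$$
Now take the supremum separately in $g$, $v$ and $u$. Choose a Borel version of $\tau$ bounded by its essential supremum, and replace it by its odd part in $y$. This keeps $K_\tau$ and increases neither norm, so (3.2) holds.

Formula (3.2) makes $\Omega_J$ upper semicontinuous. Monotonicity and the second relation in (3.1) make it lower semicontinuous. ∎

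**Proof of lemma 2.** Round the coefficients of the Taylor polynomial of $f$ at $\bar x$ to obtain a lattice polynomial $p^*$. Then $|f-p^*|\le C_1h^s$ on $\bigcup U_l$. Put $H=nh^{s+1}$ and
$$S_l(t)=\sum_{i:\,X_i\in U_l}\operatorname{sgn}(\xi_i+th^s).$$
This is nondecreasing in $t$, and its mean is odd in $t$. For fixed $t>0$ and large $n$, the mean lies between $qtH/2$ and $\|\mu\|_\infty tH$.

We have $\sqrt{nh\log n}\le H$. So Bernstein's inequality gives $|S_l(t)-\mathbb ES_l(t)|\le CH$ for all $h,\bar x,l$ and any four prescribed values of $t$, with probability at least $1-n^{-A}$. The constant does not depend on these values. We use $t=\pm C_1,\pm C_3$, with $C_3$ chosen below.

Passing from $Z$ to $Z'$ changes each sum in (4.2) by at most $4H$. By monotonicity, the criterion at $p^*$ is at most $C_2H$. If $|f-p|>C_3h^s$ throughout some $U_l$, then $f-p$ has constant sign there, and the criterion at $p$ is at least $(qC_3/2-C-4)H$. Choose $C_3$ so that this exceeds $C_2H$.

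Every $U_l$ then contains a point where $|\hat p-p^*|\le(C_1+C_3)h^s$. These $k+1$ points are at least $h$ apart. By Lagrange interpolation, the integer coefficients of $\hat p$ and $p^*$ differ by at most a constant. Let $\mathcal P$ be the set of lattice polynomials with this property. ∎

## 6. Proof of theorem 2

We may pass to subsequences freely. Fix $\varepsilon\in(0,1/2)$. We first localise the extremal functions.

**Lemma 3.** *For every $C_0$ there is $R$ with the following property. If $|J|\ge1$ and $a,b\le C_0$, there is $g\in\Sigma(s,L;J)$, bounded by $R$ and vanishing for $|t|\ge R$, with $g(0)=(1-\varepsilon)\Omega_J(a,b)$. It has a split $g(t)y=v+u$ in which $u$ and $v$ are odd in $y$, and*
$$\|v\|_2\le(1-\varepsilon)a,\qquad\|u\|_1\le(1-\varepsilon)b,\qquad|u|,|v|\le|g(t)y|.$$

*Proof.* By (5.9), an extremal $g_0$ has derivatives up to order $k$ bounded in terms of $C_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. By Leibniz' rule, $g_0\chi(\cdot/R)$ has Hölder constant at most $L+O(R^{k-s})$. For large $R$, take $g=(1-\varepsilon)g_0\chi(\cdot/R)$, and multiply the split of $g_0$ by the same factor.

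Pass to odd parts in $y$. Then project $u$ pointwise onto the segment between $0$ and $g(t)y$, and put $v=g(t)y-u$. Neither operation increases the norms. ∎

**Reduction to a coupling.** Let $f,\tilde f\in\Sigma$, and let $Z,\tilde Z$ be samples with the same design. Suppose that, for some $x\in I_n$,
$$d(Z,\tilde Z)\le m_n+m_n',\qquad|f(x)-\tilde f(x)|\ge(1-2\varepsilon)\big(\rho_n(x,m_n)+\rho_n(x,m_n')\big). \tag{6.1}$$
Write $\mathcal E$ and $\tilde{\mathcal E}$ for the errors (2.3) on $I_n$ of the pairs $(f,Z)$ and $(\tilde f,\tilde Z)$. Some sample with the same design lies within distance $m_n$ of $Z$ and $m_n'$ of $\tilde Z$. Evaluating the estimator there gives
$$|f(x)-\tilde f(x)|\le\rho_n(x,m_n)\,\mathcal E+\rho_n(x,m_n')\,\tilde{\mathcal E}.$$
The same holds with $m_n$ and $m_n'$ exchanged. Adding the two inequalities gives $\mathcal E+\tilde{\mathcal E}\ge2(1-2\varepsilon)$. So one of the two errors is at least $1-2\varepsilon$, and $w(\mathcal E)+w(\tilde{\mathcal E})\ge2w(1-2\varepsilon)$ for convex $w$.

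It therefore suffices to couple two pairs $(f,Z)$ and $(\tilde f,\tilde Z)$, each drawn from (1.1) under some prior on $\Sigma$, so that (6.1) holds with probability tending to one.

**Case (b).** Let $h=(\bar m_n/n)^{1/(s+1)}$. Apply lemma 3 to $J=h^{-1}[-x_n,1-x_n]$, $a=0$ and $b=2/\mu(x_n)$. Put $f=h^sg((\cdot-x_n)/h)$ and $\tilde f=-f$. Then $f(x_n)=(1-\varepsilon)\omega_n^{\rm bd}(x_n,\bar m_n)$, and
$$n\,\mathrm{TV}(\Pi_{f,\mu},\Pi_{\tilde f,\mu})\le n\sqrt{2/\pi}\int|f|\mu\le(1-\varepsilon+o(1))(m_n+m_n'). \tag{6.2}$$
Use the same design for both samples, and couple each pair of responses maximally. Then $d(Z,\tilde Z)$ is binomial, with mean bounded by (6.2). Since $\bar m_n\to\infty$, (6.1) holds with probability tending to one. The argument tolerates an extra factor $1+o(1)$ in hypothesis (b).

**Case (a).** Two situations reduce to case (b). If $\bar m_n/m_n^*\to\infty$, continuity of $\Omega$ at $(0,1)$ gives $\omega_n\sim\omega_n^{\rm bd}$. If $\omega_n=\omega_n^{\rm bd}$ at some point of $I_n$, then $\bar m_n\to\infty$ by (3.3).

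We may thus assume that $\bar m_n=O(m_n^*)$ and $\omega_n=\omega_n^{\rm in}$ on $I_n$. Replacing $I_n$ by a long subinterval, we may also assume that it shrinks to a point $x_0$. Put $h=h_0$. Along a subsequence, uniformly on $I_n$,
$$\frac{a_n(x)}{h^{s+1/2}}\to a_0=\Big(\frac2{(2s+1)\mu(x_0)}\Big)^{1/2},\qquad\frac{b_n(x,\bar m_n)}{h^{s+1}}\to b_0<\infty,\qquad\frac{\omega_n(x,\bar m_n)}{h^s}\to\Omega(a_0,b_0).$$

Take $g,u,v$ from lemma 3 for $J=\mathbb R$ and $(a_0,b_0)$. Place in $I_n$ a number $\ell_n=n^{1/(2s+1)-o(1)}$ of windows $[z_j-Rh,z_j+Rh]$, separated by a large multiple of $h$. For large $n$, all the functions
$$f_\theta=h^s\sum_j\theta_j\,g\Big(\frac{\cdot-z_j}h\Big),\qquad\theta\in\{-1,1\}^{\ell_n},$$
belong to $\Sigma$. Indeed, between points of different windows $f_\theta^{(k)}$ changes by at most $2h^{s-k}\|g^{(k)}\|_\infty$.

*One observation.* A response at $z_j+th$ has law $G_\pm=N(\pm h^sg(t),1)$, according to the sign of $\theta_j$. Introduce the laws
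$$H_\pm(dy)=c(t)^{-1}e^{\pm h^su(t,y)}\gamma(dy).$$
Since $u$ is odd in $y$, both have the normalising constant $c(t)=1+\frac12h^{2s}\int u^2d\gamma+O(h^{3s})$. We have
$$\log\frac{dH_\pm}{dG_\pm}=\mp h^sv+\tfrac12h^{2s}g^2-\log c(t).$$
Expand using $|u|,|v|\le R|y|$ and $g^2=\int(u+v)^2d\gamma$. Under $H_\pm$, this logarithm has mean $\frac12h^{2s}\int v^2d\gamma+O(h^{3s})$ and variance $O(h^{2s})$. Moreover,
$$\mathrm{TV}(H_+,H_-)\le\int|\sinh(h^su)|\,d\gamma=h^s\int|u|\,d\gamma+O(h^{3s}).$$

*One window.* Let $F(t)$ be any of the bounded functions $1$, $\int|u|\,d\gamma$ and $\int v^2d\gamma$ on $[-R,R]$. By Bernstein's inequality, with probability tending to one, the sum of $F((X_i-z_j)/h)$ over window $j$ equals $nh\mu(x_0)(\int F+o(1))$, uniformly in $j$. We condition on such a design.

Let $G_\pm^j$ and $H_\pm^j$ be the product laws over window $j$. Under $H^j_\pm$, the variable $\log(dH_\pm^j/dG_\pm^j)$ has variance $O(\log n)$, and mean at most
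$$\big((1-\varepsilon)^2+o(1)\big)\frac{\log n}{2s+1}. \tag{6.3}$$
Couple $H_+^j$ and $H_-^j$ maximally, coordinate by coordinate. If $b_0=0$, then $u=0$ and the two vectors agree. If $b_0>0$, then $\bar m_n\to\infty$, and the number of disagreements is a sum of independent indicators with mean at most $(1-\varepsilon+o(1))(m_n+m_n')$.

Put $\Lambda=n^{(1-\varepsilon)/(2s+1)}$. By Chebyshev's inequality, with probability at least $1/2$ there are at most $m_n+m_n'$ disagreements and both likelihood ratios are at most $\Lambda$. Restrict the coupling to this event and divide it by $\Lambda$. The resulting measure has marginals dominated by $G_+^j$ and $G_-^j$. Adding the normalised product of the two remainders gives a coupling $(Y^{j,+},Y^{j,-})$ of $G_+^j$ and $G_-^j$ with
$$\mathbb P\{d(Y^{j,+},Y^{j,-})\le m_n+m_n'\}\ge\frac1{2\Lambda}. \tag{6.4}$$

*All windows.* Draw these pairs independently. On the exceptional designs, use any coupling of $G_+^j$ and $G_-^j$. Independently, draw the responses outside the windows and a uniform $\theta$.

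Let $j^*$ be the first window in which the event in (6.4) occurs. It exists with probability tending to one, because $\ell_n/\Lambda\to\infty$. Obtain $\tilde\theta$ from $\theta$ by changing the sign at $j^*$, and put $\tilde\theta=\theta$ if there is no such window. Given the design and all the pairs, $\tilde\theta$ is still uniform.

Build $Z$ from the vectors $Y^{j,\theta_j}$ and $\tilde Z$ from the vectors $Y^{j,\tilde\theta_j}$. Both $(f_\theta,Z)$ and $(f_{\tilde\theta},\tilde Z)$ follow (1.1) under the uniform prior. The samples differ only in window $j^*$, and the functions differ by $2(1-\varepsilon)h^s\Omega(a_0,b_0)$ at its centre. This gives (6.1). ∎

**Proof of corollary 1.** Apply theorems 1 and 2 with $m_n'=m_n$, using the version of $\hat\rho_m$ based on $\hat\mu$. If $m_n=o(m_n^*)$, then $\omega_n(\cdot,m_n)\sim Pr_{n,\mu}$ uniformly, by (3.3) and (3.4). If $m_n\ge cm_n^*$ along a subsequence, then $\omega_n(\cdot,m_n)\ge(1+c')Pr_{n,\mu}$ by (3.4). Theorem 2 then excludes the bound for $w(t)=t$. ∎

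**Proof of corollary 2.** Since $\bar\omega_n(x,0)=Pr_{n,\mu}(x)$, concavity gives
$$\bar\omega_n(x,m/2)+\bar\omega_n(x,m'/2)-Pr_{n,\mu}(x)\ge\bar\omega_n\big(x,(m+m')/2\big).$$
Thus $\rho_n^\circ$ satisfies (2.4). The statement for $m_n=o(m_n^*)$ follows from $\bar\omega_n\le\omega_n^{\rm in}+\omega_n^{\rm bd}$.

For the converse, take a small $\delta>0$ and set
$$\rho_n(x,0)=(1+\delta)Pr_{n,\mu}(x),\qquad\rho_n(x,m_n)=(1-2\delta)\rho_n^\circ(x,m_n).$$
On $I_n$ we have $\bar\omega_n\sim\omega_n$, so hypothesis (a) holds with $m_n'=0$ for large $n$. For some $f$, the error (2.3) therefore exceeds $1-\delta/2$ with probability at least $1/2-o(1)$. By (1.2) with $w(t)=(t-P)_+$, the term $m=0$ does so with probability tending to zero. Taking $\delta$ small compared with $\varepsilon$ completes the proof. ∎

## 7. Proof of theorem 3

**Upper bound.** Use the construction of section 4 with the single bandwidth $h=h(m_n)$. Replace the indices $m$ by two indices $1$ and $2$, with $\hat\rho_1=\hat\rho_2=1$ and
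$$e_1=e_{h,\tau}(\hat a,0),\qquad e_2=e_{h,\tau}\big(0,\hat b(x,m_n)\big).$$
Couple the observed sample $Z'$ with a clean sample $Z$ so that $d(Z,Z')$ is binomial with mean at most $m_n$. With probability at least $1-n^{-A}$, this distance is at most $\min(2nh^{s+1},2M_n+\sqrt n)$. So step 1 of section 5 applies.

Call a knot *attacked* if the measure $n|\Pi-\Pi_{f,\mu}|$ gives mass more than $m_n/\log n$ to the strip above its window. The total mass is at most $2m_n$, and for fixed $N$ the windows have bounded overlap. Hence there are $O(\log n)$ attacked knots, and they are nonrandom.

Apply step 2 directly to $T(Z')$. Its mean differs from $\mathbb ET(Z)$ by at most $2m_n\|\tau\|_\infty$, and by $o(nh^{s+1})$ if the knot is not attacked. Its variance still satisfies (5.3), because $m_n=o(nh)$. In (5.4), take $\lambda=0$ at attacked knots as well as at boundary knots. We obtain (5.6) with radius $e_2$ at those knots, and with radius $e_1$ at all others.

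The three half-sums $e_1$, $(e_1+e_2)/2$ and $e_2$ correspond to the three terms of (2.6). As in step 3, the minimum of each over $\tau$ is at most $(1+C\eta)\omega_n^{\rm tv}(x)$. Step 4 then gives the upper bound.

**Lower bound.** Suppose first that $m_n/m_n^*\to\infty$, or that the third term of (2.6) is the largest at some point of $I_n$. Then $m_n\to\infty$ and $\omega_n^{\rm tv}\sim\omega_n^{\rm bd}$ at some point of $I_n$. Take $f,\tilde f$ from case (b) of section 6, with $m_n'=m_n$. By (6.2), the law $(\Pi_{f,\mu}+\Pi_{\tilde f,\mu})/2$ is allowed under both functions. The triangle inequality and convexity give the bound.

Otherwise, localise as in case (a), with $h=h_0$, so that
$$\omega_n^{\rm tv}/h^s\to\max\{\Omega(a_0,0),\Omega(a_0/2,b_0/2)\}.$$
If the first term is the maximum, use theorem 2 with $m_n=m_n'=0$. If not, then $b_0>0$. Take $g,u,v$ from lemma 3 for $(a_0/2,b_0/2)$, and windows as before. Let $f_0$ have all signs negative, and let $f_j$ have a positive sign only in window $j$.

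Define $\Pi_j$ by changing $\Pi_{f_0,\mu}$ in window $j$ only. There, give $Y-f_0(X)$ the conditional law proportional to $e^{2h^sv(t,y)}\gamma(dy)$. The law $\Pi_{f_j,\mu}$ has the same form with $v+u$ in place of $v$. Therefore, for large $n$,
$$n\,\mathrm{TV}(\Pi_j,\Pi_{f_j,\mu})\le nh^{s+1}\mu(x_0)\big(\|u\|_1+o(1)\big)\le m_n .$$

Condition on a design as in section 6, and let $\mathcal L_j=d\Pi_j^{\otimes n}/d\Pi_{f_0,\mu}^{\otimes n}$. Under $\Pi_j$, the variable $\log\mathcal L_j$ has variance $O(\log n)$ and mean bounded by (6.3). Under $\Pi_{f_0,\mu}$, the variables $\mathcal L_j\mathbf 1\{\mathcal L_j\le\Lambda\}$ thus have mean $1-o(1)$. They are independent and have variance at most $\Lambda$. Since $\ell_n/\Lambda\to\infty$, we get $\ell_n^{-1}\sum_j\mathcal L_j\to1$ in $L^1$.

So a clean sample from $f_0$ and a sample from $\Pi_j$, with $j$ uniform, can be coupled to coincide with probability tending to one. When they coincide, the two normalised errors at $z_j$ add up to at least $2(1-2\varepsilon)$. Convexity of $w$ completes the proof. ∎

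## References

- Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference* 123.
- Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
- Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* 10.
- Chichignoud, M. and Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* 20. arXiv:1207.4447.
- Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.
- Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.
- Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. Preprint.
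- Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* 77. arXiv:math/0509634.
- Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10.
- Juditsky, A. and Nemirovski, A. (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.
- Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.* 38, 875–882.
- Krasker, W. S. (1980). Estimation in linear regression models with disparate data points. *Econometrica* 48.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
- Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.
- Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *Proc. AAAI Conference on Artificial Intelligence* 38.
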